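# A Short Proof of the Factor-Two Reduction in $k$-Prototype Learning for 3D Rigid Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit *$k$-prototype learning for 3D rigid structures*, which asks for $k$ structures that represent a given family of $m$-point structures at the least total alignment cost. The key theorem of Ding, Berezney and Xu turns a $\lambda$-approximate $k$-median solution on the graph of exact pairwise alignment costs into a $2\lambda$-approximate set of prototypes. We prove it by a single nearest-point projection in a normed space. The proof uses no optimal clustering and no averaging, and it does not need the alignment cost to be symmetric or to satisfy the triangle inequality. The projection idea is classical, and the simplification comes from where it is applied. As a supplement, we show that if $(1+\epsilon)$-approximate alignment costs are given, a standard local search on their shortest-path distances attains the ratio $7(1+\epsilon)$.

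## 1 Introduction

Summarizing many geometric objects by a few representatives is a basic task in learning. When the objects are unlabeled 3D point sets in arbitrary positions, even comparing two of them requires a search over rigid transformations and matchings. Ding, Berezney and Xu [6] formalized this task as *$k$-prototype learning*, in order to study how chromosome territories are arranged in the cell nucleus.

Their guarantee rests on one reduction [6, Theorem 3]: choosing the prototypes among the inputs loses at most a factor of 2. This replaces a continuous problem by $k$-median clustering on a finite *correlation graph*. We give a shorter route from the definitions to this theorem.

**Related work:** The proof in [6] has two stages. The first is the triangle inequality for the alignment cost [6, Lemma 2], whose proof is omitted there. (Adamo *et al.* [1] prove the metric property for the related Procrustes–Wasserstein distance.) The second stage takes an optimal clustering, picks a member of at most average cost from each cluster, and sums over the clusters.

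The simplest earlier argument that we know shortens the second stage, by moving each center to its nearest input point. It is standard in metric clustering; see Guha *et al.* [7] and, for a more general pointwise form, Chrobak *et al.* [5, Lemma 2.1]. Since it is an argument about metric spaces, it still needs the first stage when applied to rigid structures. Chakrabarty *et al.* [3] study when the loss from restricting centers to input points can be reduced.

For the resulting $k$-median instance, [6] uses the LP-rounding $6\frac23$-approximation of Charikar *et al.* [4], and so obtains the ratio $13\frac13$. An alternative is the local search of Arya *et al.* [2], whose analysis was simplified by Gupta and Tangwongsan [8]. Bhattacharya *et al.* [9] compare local search over restricted centers directly with the unrestricted optimum, and obtain the constant 6.

**Our contributions and main ideas:** Our main result is a self-contained proof of [6, Theorem 3] at full strength (Theorem 1). We put all moved and reordered copies of all inputs into one normed space, and project each prototype onto their union. The projection is a copy of an input. By the triangle inequality of the *norm*, it serves every input at no more than twice the cost.

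Compared with [6], this removes the metric lemma, the optimal clusters and the averaging. Compared with the argument of [5, 7], from which we take the projection, it removes the metric lemma. The second saving is modest, because that lemma also has a short proof. A reader who takes the metric property for granted will find the two arguments equally long.

After the main proof, we treat approximate alignments (Theorem 2). This part adapts [2, 8] and gives a ratio below $13\frac13$ for small $\epsilon$, without relying on any outside result. It is not needed for Theorem 1.

## 2 Preliminaries

We first fix the notation. For $x=(x_1,\dots,x_m)\in(\mathbb R^3)^m$, let $\|x\|=\sum_{t=1}^m|x_t|$, where $|\cdot|$ is the Euclidean length. This is a norm.

**Definition 1 (Rigid Structure and Placement).** *An $m$-rigid structure is a set $P$ of $m$ points in $\mathbb R^3$. A placement of $P$ is a list, in any order, of the points of $\mathcal T(P)$ for some rigid transformation $\mathcal T$ (reflections are allowed). The set of all placements of $P$ is written $[P]\subseteq(\mathbb R^3)^m$.*

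Choosing a placement of $P$ amounts to choosing a transformation and a one-to-one matching. The alignment cost of [6] can therefore be written as follows.

**Definition 2 (Alignment).** *For $m$-rigid structures $P$ and $Q=\{q_1,\dots,q_m\}$, let*
$$\mathcal A(P,Q)=\min_{x\in[P]}\|x-(q_1,\dots,q_m)\|.$$

The minimum is attained, since there are finitely many orders, the orthogonal group is compact, and the cost tends to infinity with the length of the translation.

**Definition 3 ($k$-Prototype Learning).** *Given $m$-rigid structures $P_1,\dots,P_n$ (the inputs) and $1\le k\le n$, find a family $\mathcal Q$ of $k$ $m$-rigid structures minimizing*
$$F(\mathcal Q)=\sum_{i=1}^n\min_{Q\in\mathcal Q}\mathcal A(P_i,Q).$$

**Definition 4 (Correlation Graph).** *The correlation graph $\Gamma$ is the complete graph on the inputs with weights $\mathcal A(P_i,P_l)$. The $k$-median problem on $\Gamma$ is to minimize $F(S)$ over sets $S$ of $k$ inputs.*

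## 3 1-Prototype learning

In this section, we replace a single prototype by an input. The only geometric fact we need is that the cost does not depend on how the prototype is placed.

**Fact 1.** *For every $q\in[Q]$, we have $\mathcal A(P,Q)=\min_{x\in[P]}\|x-q\|$.*

Indeed, the transformation and reordering that carry $(q_1,\dots,q_m)$ to $q$ preserve distances in $(\mathbb R^3)^m$ and map $[P]$ onto itself.

**Lemma 1.** *For every $m$-rigid structure $Q$, there is an input $Q'$ such that $\mathcal A(P_i,Q')\le2\mathcal A(P_i,Q)$ for all $i$.*

*Proof.* Fix $q\in[Q]$. Let $y$ be a point of $[P_1]\cup\dots\cup[P_n]$ nearest to $q$, and let $Q'$ be an input with $y\in[Q']$. For every $x\in[P_i]$, Fact 1 and the choice of $y$ give
$$\mathcal A(P_i,Q')\le\|x-y\|\le\|x-q\|+\|q-y\|\le2\|x-q\|.\tag{1}$$
Now minimize over $x\in[P_i]$. $\square$

*Remark 1.* If placements are allowed only to reorder the points, the same proof applies. Summing over $i$ then gives the 2-approximation for chromatic clustering in [6, Theorem 2].

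## 4 $k$-Prototype learning

Since Lemma 1 holds for all inputs at once, we can pass to $k$ prototypes without forming clusters.

**Theorem 1** ([6, Theorem 3])**.** *Let $\lambda\ge1$, and let $S$ be a $\lambda$-approximate $k$-median solution on $\Gamma$. Then $F(S)\le2\lambda F(\mathcal Q)$ for every family $\mathcal Q$ of $k$ $m$-rigid structures. That is, $S$ is a $2\lambda$-approximation for $k$-prototype learning.*

*Proof.* Let $S'$ be a set of $k$ inputs containing the input $Q'$ of Lemma 1 for each $Q\in\mathcal Q$. Then $F(S)\le\lambda F(S')\le2\lambda F(\mathcal Q)$. $\square$

This completes the proof of the main theorem. The rest of the section concerns how to compute a good set $S$.

**What if the alignments are only approximate?** Let $\alpha=1+\epsilon$ with $\epsilon\ge0$, and identify $P_i$ with its index $i$. Suppose that we are given symmetric edge weights $w$ with
$$\mathcal A(P_i,P_l)\le w(i,l)\le\alpha\,\mathcal A(P_i,P_l).\tag{2}$$
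These weights may violate the triangle inequality, so we replace them by their shortest-path distances $d$. Write $d(i,S)=\min_{s\in S}d(i,s)$ and $D(S)=\sum_i d(i,S)$. The metric property of $\mathcal A$ is needed for the first time in the next lemma, where we prove it.

**Lemma 2.** *Assume (2). For all $i,l$ and every $m$-rigid structure $Q$,*
$$\mathcal A(P_i,P_l)\le d(i,l)\le\alpha\,\mathcal A(P_i,P_l)\le\alpha\big(\mathcal A(P_i,Q)+\mathcal A(P_l,Q)\big).$$

*Proof.* For any structures $P,R,Q$, fix $q\in[Q]$ and take $x\in[P]$ and $z\in[R]$ nearest to $q$. By Fact 1,
$$\mathcal A(P,R)\le\|x-z\|\le\mathcal A(P,Q)+\mathcal A(R,Q).\tag{3}$$
This proves the last inequality of the lemma. Setting $Q=P$ shows that $\mathcal A$ is symmetric, so (3) is the triangle inequality. By (2), every path from $i$ to $l$ therefore has weight at least $\mathcal A(P_i,P_l)$, while the direct edge has weight at most $\alpha\mathcal A(P_i,P_l)$. $\square$

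We can now run any metric $k$-median algorithm on $d$, for example the single-swap method of [2].

**Algorithm: $k$-prototype learning by swaps**

1. Fix $\eta\in(0,1)$, compute $d$, and let $S$ be any set of $k$ inputs.
2. While some $r\in S$ and $v\notin S$ satisfy $D(S-r+v)<(1-\eta/k)D(S)$, replace $r$ by $v$.
3. Output $S$.

If the weights are integers in $[0,W]$ after scaling, with $W\ge1$, then $D(S)$ is an integer in $[0,nW]$. In that case there are at most $1+(k/\eta)\ln(nW)$ swaps.

**Theorem 2.** *Assume that weights satisfying (2) are given.*

1. *Every $\lambda$-approximate $k$-median solution for $d$ is a $2\lambda\alpha$-approximation for $k$-prototype learning.*
2. *The swap algorithm outputs a $\frac{6\alpha}{1-\eta}$-approximation for $k$-prototype learning. For $\eta=1/7$, the ratio is $7(1+\epsilon)$.*

*Proof.* Fix any family $\mathcal Q$ of $k$ structures. By Lemma 2, $F\le D\le\alpha F$ on sets of inputs. With $S'$ as in the proof of Theorem 1, the first part follows from
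$$F(S)\le D(S)\le\lambda D(S')\le\lambda\alpha F(S')\le2\lambda\alpha F(\mathcal Q).$$

For the second part, we use the test swaps of [8]. Let $S$ be the output, let $\sigma(i)\in S$ be nearest to $i$ under $d$, and put
$$a_i=d(i,S),\qquad o_i=\alpha\min_{Q\in\mathcal Q}\mathcal A(P_i,Q).$$
Assign each input to a nearest member of $\mathcal Q$, and let $C_1,\dots,C_h$ be the nonempty clusters, so $h\le k$. Lemma 2 gives $d(i,l)\le o_i+o_l$ whenever $i$ and $l$ lie in the same cluster.

Among the indices $l\in C_j$, let $v_j$ minimize $o_l$ and let $u_j$ minimize $o_l+a_l$. Set $s_j=\sigma(u_j)$. Then every $i\in C_j$ satisfies
$$d(i,v_j)\le2o_i,\qquad d(i,s_j)\le o_i+o_{u_j}+a_{u_j}\le2o_i+a_i.\tag{4}$$

Next, we choose $r_1,\dots,r_h\in S$ such that $r_j\ne s_l$ for $l\ne j$, and no element is chosen more than twice. If $s_j$ occurs only once in the list $s_1,\dots,s_h$, take $r_j=s_j$. Suppose that this settles $b$ indices. The other $h-b$ indices contribute at most $(h-b)/2$ distinct elements to the list. Hence at least $k-b-(h-b)/2\ge(h-b)/2$ elements of $S$ are missing from it. We assign the remaining indices to these elements, at most two to each.

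Let $S_j=(S\setminus\{r_j\})\cup\{v_j\}$. In $S_j$, serve the members of $C_j$ by $v_j$. Serve an input $i\in C_l$ with $l\ne j$ and $\sigma(i)=r_j$ by $s_l$, which lies in $S_j$. Every other input keeps $\sigma(i)$. By (4),
$$-\frac\eta kD(S)\le D(S_j)-D(S)\le\sum_{i\in C_j}(2o_i-a_i)+\sum_{i:\,\sigma(i)=r_j}2o_i.\tag{5}$$
The left inequality is the stopping rule when $v_j\notin S$, and follows from $S_j\subseteq S$ otherwise.

Now sum (5) over $j$. Each input appears once in the first sum and at most twice in the second, so
$$-\eta D(S)\le6\sum_i o_i-D(S)=6\alpha F(\mathcal Q)-D(S).$$
Since $F(S)\le D(S)$, the second part follows. $\square$

*Remark 2.* For LP rounding on approximate weights, [6, Theorem 4] states the ratio $2(\frac{23}{3}\alpha-1)\alpha$, which is at least $\frac{40}{3}\alpha$. Running the $6\frac23$-approximation for metric $k$-median [4] on $d$ gives $\frac{40}{3}\alpha$ by the first part of Theorem 2, and the second part gives $7\alpha$. Both bounds are for modified algorithms. We make no claim about LP rounding applied directly to $w$.

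## 5 Conclusion

We have derived the reduction from $k$-prototype learning to $k$-median from the single chain of inequalities (1), by projecting onto the set of all placements of the inputs. The metric property of the alignment cost plays no part in this reduction. It enters only afterwards, in solving the $k$-median instance. There, given $(1+\epsilon)$-approximate alignment costs, shortest paths and single swaps suffice for the ratio $7(1+\epsilon)$.
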